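# Exact Sample Thresholds for Mini-Batch Stochastic Approximation in Gaussian Principal Component Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Liu and Zhang analyzed online principal component analysis (PCA) as a stochastic approximation method. They noted that no optimality theory for the stochastic first-order oracle was available for this problem. We determine the sample complexity of this oracle, including its leading constant. The data are Gaussian in dimension $d$, and the eigenvalues below the top one take finitely many positive values with proportional multiplicities. A method receives one gradient from each fresh mini-batch of size $B$, where $\log d\ll B\ll d$, and is otherwise unrestricted. We prove a sharp threshold at $\kappa_*d\log d$ samples, where $\kappa_*$ is the value of an extremal problem for polynomials in the complex plane. Below the threshold, every such method returns a vector asymptotically orthogonal to a uniformly random principal component. Above it, a method with $O(d)$ memory that knows the spectrum attains squared error $O(d/N)$ from $N$ samples. Oja's iteration, with its best constant stepsize of order $1/d$, reaches the threshold if and only if all the lower eigenvalues are equal. On some spectra with eigengap $\Delta$, its constant has order $1/\Delta$ while $\kappa_*=O(\log(1/\Delta))$.

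**Keywords:** Principal component analysis, Stochastic approximation, Oracle complexity, Phase transition, Resolvent inequality.

## 1 Introduction

Let $X\in\mathbb R^d$ be a centered random vector whose covariance $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. Its principal component $u^*$ solves the nonconvex stochastic program

$$\text{maximize}\quad u^\top\mathbb E[XX^\top]u\qquad\text{subject to}\quad\|u\|=1.\tag{1.1}$$

The iteration of Oja (1982) adds the scaled stochastic gradient $\beta XX^\top u$ to the current estimate and normalizes. Li, Wang, Liu and Zhang (2018) studied it for $N$ subgaussian samples, with a random start and $\beta=2\log N/((\lambda_1-\lambda_2)N)$. When $d/N^{1-\varepsilon}\to0$ and the eigenvalues do not decay too fast, they bound the mean squared angular error, on an event of high probability, by

$$C\cdot\frac{\lambda_1}{\lambda_1-\lambda_2}\sum_{k=2}^d\frac{\lambda_k}{\lambda_1-\lambda_k}\cdot\frac{\log N}{N}.\tag{1.2}$$

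Their benchmark is the minimax bound of Vu and Lei (2013). That bound covers all estimators, so it cannot detect a cost specific to gradient methods. For convex programs, oracle lower bounds measure this cost (Nemirovsky and Yudin, 1983). Li et al. observe in their §1.1 that nothing comparable was available for (1.1).

This leaves three questions. How far can a gradient method relax the scaling condition? Must it pay a logarithm? Is the spectral factor in (1.2) a property of the oracle, or only of Oja's iteration? We answer them for Gaussian data with finitely many eigenvalue levels, by computing the exact number of samples that mini-batch gradient methods need to find $u^*$.

### 1.1 Related Literature

Upper bounds for Oja's iteration were developed further by Jain et al. (2016), Allen-Zhu and Li (2017), Liang (2023) and Gu et al. (2026). Pham et al. (2026) use averaging to obtain the leading error term of classical PCA, up to a constant, after a burn-in. Xu et al. (2018) study momentum. The lower bounds used in this literature are statistical and also apply to classical PCA.

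Wang and Lu (2016) derived the high-dimensional dynamics of Oja's iteration from a warm start. Ben Arous et al. (2021) identified the scale $d\log d$ for online stochastic gradient descent from a random start. The closest work is that of Dey (2026), who finds the exact transition of Oja's iteration on this scale in the Gaussian spiked model. These results concern particular algorithms.

Lower bounds for arbitrary adaptive methods are known for exact matrix–vector products (Simchowitz et al., 2018; Chewi et al., 2024). Polynomials and Green's functions govern that setting (Driscoll et al., 1998; Chen et al., 2026). Those bounds count products, whereas we must also charge for the accuracy of each product. Abbe et al. (2021) study how the batch size affects what gradients reveal about individual samples.

### 1.2 Our Contributions

The following statements hold under Assumptions 1 and 2 of §2.1.

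- We prove a lower bound of $(\kappa_*-o(1))d\log d$ samples for every first-order method. The method may be nonlinear, randomized and unlimited in memory, and it may know the eigenvalues.
- We attain $(\kappa_*+\varepsilon)d\log d$, for every $\varepsilon>0$, with a linear recursion that stores a constant number of vectors.
- We compute the threshold of Oja's iteration for every constant stepsize of order $1/d$. It exceeds the optimal threshold whenever the lower eigenvalues are not all equal, and the ratio is unbounded over spectra.

The main tool is a resolvent inequality for triangular matrices whose exponent is sharp for each spectrum. It is a version, with several centers, of the inequality of Carleman (1921).

**Organization.** §2 states the results, §3 proves them, and §4 concludes. The appendices prove the auxiliary statements.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E[Y;\mathcal H]$ for $\mathbb E[Y1_{\mathcal H}]$. Limits are taken as $d\to\infty$. Constants $C$ may change between lines and may depend on the limiting spectrum, but not on $d$.

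## 2 Main Results

### 2.1 Distributional and Oracle Assumptions

**Assumption 1** (Gaussian data with finitely many levels). The samples are independent $N(0,\Sigma)$ vectors. For fixed numbers $\lambda_1>\ell_1>\dots>\ell_J>0$, the spectrum of $\Sigma$ consists of the simple eigenvalue $\lambda_1$ and the eigenvalues $\ell_j$ with multiplicities $d_j$, where $d_j/d\to\mu_j>0$.

Let $P_j$ be the projector onto the eigenspace of $\ell_j$. Put

$$m_j=\mu_j\ell_j^2,\qquad\Delta_j=\lambda_1-\ell_j,\qquad\Delta=\Delta_1.$$

**Definition 1** (First-order method). A first-order method with batch size $B$ and budget $N$ runs for $r=\lfloor N/B\rfloor$ rounds. In round $t$ it chooses $u_t\ne0$ and receives

$$g_t=\sum_{i=1}^BX_{t,i}X_{t,i}^\top u_t,$$

computed from fresh samples. The queries and the final unit vector $\widehat u$ are arbitrary measurable functions of the earlier responses and an independent random seed.

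A method can form larger batches by repeating a query.

**Assumption 2** (Batch size). $B/\log d\to\infty$ and $B/d\to0$.

**Definition 2** (Threshold constant). A real polynomial $p$ is *admissible* if $\max_j|p(\ell_j)|<1<|p(\lambda_1)|$. Define a measure $\nu_p$ on the lemniscate $\{z\in\mathbb C:|p(z)|=1\}$ by

$$\int f\,d\nu_p=\frac1{2\pi}\int_0^{2\pi}\sum_{z:\,p(z)=e^{i\vartheta}}f(z)\,d\vartheta,$$

counting roots with multiplicity. Set

$$\kappa_*=\inf_{p\text{ admissible}}\frac{\int\Phi\,d\nu_p}{\log|p(\lambda_1)|^2},\qquad\Phi(z)=\sum_{j=1}^J\frac{m_j}{|z-\ell_j|^2}.\tag{2.1}$$

The denominator measures how much $p(\Sigma)$ amplifies $u^*$. The numerator will turn out to be the amortized number of samples, in units of $d$, spent on that amplification.

### 2.2 Threshold Results

**Theorem 1** (Main result: lower bound for all first-order methods). Let Assumptions 1 and 2 hold, and let the eigenvector matrix of $\Sigma$ be Haar distributed. Fix $\varepsilon\in(0,\kappa_*)$. Every first-order method with $N\le(\kappa_*-\varepsilon)d\log d$ satisfies

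$$\cos^2\angle(\widehat u,u^*)\le d^{-\varepsilon/(3\kappa_*)}$$

with probability tending to one.

**Theorem 2** (Matching upper bound). Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. There is a first-order method, depending on $\varepsilon$, $\lambda_1$ and the pairs $(\ell_j,\mu_j)$, that stores $O(d)$ real numbers and uses $O(d)$ operations per sample. For any eigenvectors and any budget $(\kappa_*+\varepsilon)d\log d\le N\le e^d$, it satisfies

$$\tan^2\angle(\widehat u,u^*)\le C_\varepsilon\,d/N$$

with probability tending to one.

We next consider Oja's iteration $w_t=w_{t-1}+\beta g_t$, with $u_t=w_{t-1}$ and $w_0\sim N(0,I)$. Normalization is omitted because it does not change directions. The case $B=1$ is the algorithm of Li et al. For $z>\ell_1$ define

$$S(z)=\sum_j\frac{m_j}{z-\ell_j}.$$

**Theorem 3** (Threshold of Oja's iteration). Let Assumption 1 hold and $1\le B=o(d)$. Suppose that $\beta d\to\alpha$ and $N/(d\log d)\to c$, with $\alpha,c\in(0,\infty)$. Let $z_\alpha>\ell_1$ solve $\alpha S(z_\alpha)=2$, and put $\theta=2\alpha\max(\lambda_1-z_\alpha,0)$.

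(a) If $c\theta<1$, then $\cos^2\angle(w_r,u^*)\to0$ in probability.

(b) If $c\theta>1$, then $\tan^2\angle(w_r,u^*)$ is bounded in probability.

Optimizing over $\alpha$ gives the first of the following constants:

$$\kappa_{\rm Oja}=\min_{\ell_1<z<\lambda_1}\frac{S(z)}{4(\lambda_1-z)},\qquad\kappa_{\rm L}=\frac1\Delta\sum_j\frac{m_j}{\Delta_j},\qquad\kappa_{\rm pca}=\sum_j\frac{m_j}{\Delta_j^2}.$$

The spectral factor in (1.2), divided by $d$, has a limit between $\kappa_{\rm L}$ and $(\lambda_1/\ell_J)\kappa_{\rm L}$. The top eigenvalue of the sample covariance separates from the others when $N/d$ exceeds $\kappa_{\rm pca}$ (Bai and Yao, 2012).

**Theorem 4** (Comparison of the constants).

(a) We have $\kappa_{\rm pca}\le\kappa_*\le\kappa_{\rm Oja}$. Both are equalities if $J=1$, and both are strict if $J\ge2$.

(b) We have $\kappa_{\rm L}/4\le\kappa_{\rm Oja}\le\kappa_{\rm L}$ and $\kappa_*\le\sqrt{\kappa_{\rm pca}\kappa_{\rm L}}$.

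(c) Let $\Delta=2^{-k}$ for an integer $k\ge4$. Take $\lambda_1=1+\Delta$, $(\ell_1,\ell_2)=(1,1/2)$ and $\mu_1=\Delta^2$. Then $\kappa_*\le12k+60$, whereas $\kappa_{\rm Oja}\ge2^k/10$.

**Remarks.**

(i) In our setting, the scaling condition of Li et al. can be relaxed to $N\ge(\kappa_*+\varepsilon)d\log d$ and no further. Just below this threshold, classical PCA has squared error $O(1/\log d)$ while every first-order method has error tending to one. Above it, the logarithm in (1.2) can be removed.

(ii) The stepsize of Li et al. has $\alpha=2/(c\Delta)$. By Theorem 3, their algorithm has its threshold at $c=S(\lambda_1-\Delta/4)/\Delta$, which lies in $[\kappa_{\rm L},4\kappa_{\rm L}/3]$. Other choices of $\alpha$ gain only an absolute constant factor. By Theorem 4(c), other gradient methods can gain much more.

(iii) Theorem 1 is false for $B=o(\log d)$. Query one random vector $u$ repeatedly, and put $x_t=g_t/(u^\top g_t)^{1/2}$. By (A.1) below, the vectors $(x_{2t}-x_{2t-1})/\sqrt2$ are independent, centered and subgaussian given $u$. Their covariance $\Sigma'$ satisfies $\Sigma'\preceq\Sigma$ and $u^{*\top}\Sigma'u^*=\lambda_1-O_P(1/d)$. Classical PCA on these vectors is therefore consistent once $N/(Bd)\to\infty$.

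(iv) Theorem 1 does not cover methods that inspect individual samples or evaluate one batch at several points.

### 2.3 Comparison with Existing Works

Table 1 compares the sample requirements. We make no claim of novelty for Theorem 3 when $J=B=1$, where Dey (2026) gives a finer description. To our knowledge, the lower bound over all first-order methods and the formula (2.1) are new.

| Method | Sample requirement | Type of result |
|---|---|---|
| Classical PCA (Bai and Yao, 2012) | $\kappa_{\rm pca}d$ | Exact, for separation of the top eigenvalue |
| Oja (Li et al., 2018) | $d/N^{1-\varepsilon}\to0$ | Sufficient, subgaussian data |
| Oja (Dey, 2026) | Explicit multiple of $d\log d$ | Exact, spiked model |
| Oja with the best $\alpha$ (Theorem 3) | $\kappa_{\rm Oja}d\log d$ | Exact, every $J$ |
| Best first-order method (Theorems 1 and 2) | $\kappa_*d\log d$ | Exact, every $J$, $\log d\ll B\ll d$ |

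Table 1: Samples needed to find the principal component without a warm start.

## 3 Proofs of Main Results

Write $v=u^*$. For a real strictly lower triangular matrix $K$ of any size, define

$$T_z=T_z(K)=K(I-zK)^{-1},\qquad\mathcal C(K)=\sum_jm_j\|T_{\ell_j}\|_F^2.$$

The matrix $T_z$ is a polynomial in $z$, and

$$T_z-T_\ell=(z-\ell)T_zT_\ell,\qquad(I-(z-\ell)T_\ell)^{-1}=I+(z-\ell)T_z.\tag{3.1}$$

We will use $\kappa_*>0$. This follows from the first step of §3.3, which relies on no other result.

### 3.1 Proof of Theorem 1

We express each query as a combination of earlier responses, with coefficient matrix $K$. The sample budget bounds $\mathcal C(K)$, and this bounds the amplification along $v$ through the following inequality, proved in §C.1.

**Proposition 1.** For every real strictly lower triangular $K$,

$$\|T_{\lambda_1}\|^2\le C(1+\mathcal C(K))^2\exp(\mathcal C(K)/\kappa_*),$$

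where $C$ does not depend on $K$ or its size.

All estimates below are uniform over methods, so we fix the random seed. Write $\Sigma=O\Lambda O^\top$, with $\Lambda$ diagonal and $O$ Haar distributed. Assumption 2 gives $r=o(d)$. The next lemma, proved in §A, enlarges the transcript of the method.

**Lemma 1.** On an extended probability space there are vectors $\zeta_t,q_t,x_t$, generating a filtration $\mathcal F_t$, and vectors $\xi_t$ with the following properties.

(a) The responses $g_1,\dots,g_t$ are $\mathcal F_t$-measurable. For some $\mathcal F_t$-measurable coefficients,

$$x_t=\Sigma q_t+\Sigma^{1/2}\xi_t,\qquad q_t=\sum_{s<t}K_{ts}x_s+\sum_{s\le t}H_{ts}\zeta_s.$$

(b) Given $\mathcal F_t$, the density of $O$ with respect to Haar measure is proportional to

$$\exp\Big(-\tfrac12\sum_{s\le t}(x_s^\top\Sigma^{-1}x_s+q_s^\top\Sigma q_s)\Big).$$

(c) With $n_t=\Sigma^{1/2}u_t/\|\Sigma^{1/2}u_t\|$, we have

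$$\Sigma^{1/2}q_t=\chi_t'n_t,\qquad\xi_t=(\chi_t-\chi_t')n_t+(I-n_tn_t^\top)\gamma_t.$$

Here $\chi_t,\chi_t'$ are chi variables with $B$ and $B-1$ degrees of freedom, and $\gamma_t\sim N(0,I)$. These three are independent of each other and of $O$ together with the past.

(d) The $2r$ vectors $O^\top\zeta_t$, $O^\top\gamma_t$ are independent $N(0,I)$ vectors.

For a vector $e$, write $q^e=(\langle q_t,e\rangle)_{t\le r}$, and likewise $\xi^e$ and $\zeta^e$. If $\Sigma e=\lambda e$, part (a) gives

$$q^e=\sqrt\lambda\,T_\lambda\xi^e+(I-\lambda K)^{-1}H\zeta^e.\tag{3.2}$$

Put $T=T_{\ell_1}$ and $F=(I-\ell_1K)^{-1}H$. For $e=v$, part (a) can also be written as

$$q^v=\Delta Tq^v+f,\qquad f=\sqrt{\lambda_1}\,T\xi^v+F\zeta^v.\tag{3.3}$$

Our goal is to bound $\mathcal E_t=\sum_{s\le t}\langle q_s,v\rangle^2$.

The matrices $T$ and $F$ depend on the data, so they might align with the noise $(\xi^v,\zeta^v)$. To control this, we reveal $\Sigma_0=\Sigma-\Delta vv^\top$. Its eigenspace for $\ell_1$ has projector $P=P_1+vv^\top$ and dimension $D=d_1+1$. Define

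$$\mathcal G_t=\sigma(\Sigma_0,\mathcal F_t),\qquad b_s=P(x_s-\ell_1q_s)/\sqrt{\ell_1}.$$

Let $\Gamma_t$ be the second-moment matrix of $(\xi_s^v,\zeta_s^v)_{s\le t}$ given $\mathcal G_t$. The following is proved in §C.2.

**Proposition 2.** Fix a sequence $\eta'\to0$. Let $t\le r$, and let $\mathcal H\in\mathcal G_t$ be an event on which

$$\Big\|\sum_{s\le t}(b_sb_s^\top+P\zeta_s\zeta_s^\top P)\Big\|\le(1+\eta')D.\tag{3.4}$$

Then, for large $d$ and every $\mathcal G_t$-measurable unit vector $h$,

$$d\,\mathbb E[\langle h,v\rangle^2;\mathcal H]\le C(1+\mathbb E[\mathcal E_t;\mathcal H]),\tag{3.5}$$

$$\mathbb E[\|\Gamma_t\|;\mathcal H]\le2+C(\eta'+r/d)(1+\mathbb E[\mathcal E_t;\mathcal H]).\tag{3.6}$$

*Proof of Theorem 1.* Put $\delta=\varepsilon/(3\kappa_*)$, and let $L\ge1$ be a large constant. Constants $C$ below do not depend on $L$. Split the rounds into consecutive windows $W_1,\dots,W_{i_*}$ of $\lfloor Ld/B\rfloor$ rounds, the last possibly shorter. Let $t_i$ be the end of $W_i$, with $t_0=0$. Then

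$$i_*\le1+(1+o(1))(\kappa_*-\varepsilon)L^{-1}\log d.$$

(i) *The budget bounds the cost.* For some deterministic $\eta\to0$, the event $\mathcal N$ that the following three statements hold has probability tending to one.

- For each $j$, the Gram matrix of the $2r$ vectors $P_j\xi_t,P_j\zeta_t$ has its eigenvalues in $[(1-\eta)\mu_jd,(1+\eta)\mu_jd]$.
- We have $\|\xi^v\|^2+\|\zeta^v\|^2\le\eta d$.
- Every window satisfies $\sum_{t\in W_i}q_t^\top\Sigma q_t\le(L+1)d$.

Indeed, the singular values of a $d_j\times2r$ Gaussian matrix lie within $\sqrt{2r}+s$ of $\sqrt{d_j}$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2010, Corollary 5.35). Lemma 1(c) gives $\mathbb E\sum_t\|\xi_t-\gamma_t\|^2\le Cr=o(d)$. With Lemma 1(d), this proves the first two statements. Each sum in the third is chi-square with at most $Ld$ degrees of freedom, so Chebyshev's inequality and a union bound suffice.

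Let a superscript $W$ select the rows in a window $W$. Apply (3.2) in each lower eigenspace and use the lower bounds on the Gram matrices. On $\mathcal N$, for large $d$, we obtain

$$\sum_jm_j\|T_{\ell_j}^W\|_F^2+\mu_1\ell_1\|F^W\|_F^2\le L+2.\tag{3.7}$$

This step is deterministic on $\mathcal N$, so it allows any dependence of $K$ and $H$ on the data.

(ii) *One window.* Suppose that (3.7) holds for $W=W_i$. Let $K'$ be the diagonal block of $K$ on $W$. By triangularity, $T_z(K')$ is the corresponding block of $T_z(K)$, so $\mathcal C(K')\le L+2$. Proposition 1 and (3.1) give

$$\|(I-\Delta T_{\ell_1}(K'))^{-1}\|^2\le CL^2e^{L/\kappa_*}.$$

In the rows $W$ of (3.3), the earlier coordinates of $q^v$ contribute a vector of squared norm at most $CL\mathcal E_{t_{i-1}}$. Solving those rows yields

$$\mathcal E_{t_i}\le CL^2e^{L/\kappa_*}\big(L\mathcal E_{t_{i-1}}+\|f^W\|^2\big).\tag{3.8}$$

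(iii) *Iteration.* Let $\mathcal H_i$ be the event that (3.7) holds for the first $i$ windows and (3.4) holds at $t_i$. The sequence $\eta'$ is specified in step (iv). These events decrease, and $\mathcal H_i\in\mathcal G_{t_i}$. Put $e_i=\mathbb E[\mathcal E_{t_i};\mathcal H_i]$, which is finite by Lemma 1(c).

On $\mathcal H_i$ we have $\mathbb E[\|f^{W_i}\|^2\mid\mathcal G_{t_i}]\le CL\|\Gamma_{t_i}\|$. Thus (3.6) and (3.8) give

$$e_i\le CL^3e^{L/\kappa_*}\big(e_{i-1}+2+o(1)(1+e_i)\big).$$

Since $L$ is fixed, the last term can be absorbed for large $d$. Hence $1+e_i\le CL^3e^{L/\kappa_*}(1+e_{i-1})$, and

$$\max_i\frac{\log(1+e_i)}{\log d}\le(1-3\delta)\Big(1+\frac{\kappa_*\log(CL^3)}L\Big)+o(1).$$

Choose $L$ so large that $1+e_i\le d^{1-2\delta}$ for all $i$ and all large $d$.

(iv) *The good event is likely.* On $\mathcal N\cap\{\mathcal E_{t_{i-1}}\le d^{1-\delta}\}$ we have $\|f^{W_i}\|^2\le CL\eta d$. Then (3.8) gives $\mathcal E_{t_i}\le C_L(d^{-\delta}+\eta)d$. Moreover,

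$$b_s=P_1\xi_s+v\,(\Delta q_s^v+\sqrt{\lambda_1}\,\xi_s^v)/\sqrt{\ell_1}.\tag{3.9}$$

The left side of (3.4) at $t_i$ is therefore at most $(1+\eta)\mu_1d+C_L(d^{-\delta}+\eta)d$. Choose $\eta'\to0$ so that this is at most $(1+\eta')D$. The choice depends only on $\eta$, $\delta$, $L$ and the spectrum.

It follows that, on $\mathcal N\cap\mathcal H_{i-1}$, the event $\mathcal H_i$ can fail only if $\mathcal E_{t_{i-1}}>d^{1-\delta}$. Markov's inequality gives

$$\mathbb P(\mathcal H_{i_*}^c)\le\mathbb P(\mathcal N^c)+i_*d^{-\delta}\to0.$$

Finally, (3.5) with $h=\widehat u$ gives $\mathbb E[\langle\widehat u,v\rangle^2;\mathcal H_{i_*}]\le Cd^{-2\delta}$. Another application of Markov's inequality proves the theorem. $\square$

### 3.2 Proofs of Theorems 2 and 3

The next proposition, proved in §C.3, shows that the exponent in Proposition 1 is sharp.

**Proposition 3.** For each admissible $p$ there is a constant $C_p$ with the following property. For every large integer $R$, some real strictly lower triangular $K$ satisfies

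$$\mathcal C(K)\le R\int\Phi\,d\nu_p,\qquad\max_j\|T_{\ell_j}\|\le C_p,\qquad\|T_{\lambda_1}\|\ge|p(\lambda_1)|^R/C_p.$$

Both upper bounds use the following lemma, proved in §D. Write $w^v=\langle w,v\rangle$ and $w^\perp=w-w^vv$.

**Lemma 2.** Let $A,A_1,A_2,\dots$ be independent, identically distributed $d\times d$ matrices. Let $V$ be a quadratic form with $V(w)\asymp\|w^\perp\|^2$ uniformly in $d$. Let $\theta>0$ be fixed and $h=h_d\in(0,1]$. Suppose that, for all $w$,

$$\mathbb E(Aw)^v=w^v,\qquad\operatorname{Var}((Aw)^v)\le Ch\|w\|^2/d,\qquad\mathbb EV(Aw)\le e^{-\theta h}V(w)+Ch(w^v)^2.$$

Let $w_i=A_i\cdots A_1w_0$ with an independent $w_0\sim N(0,I)$. If $\log d\le\theta hi=O(\log d)$, then $\tan^2\angle(w_i,v)$ is bounded in probability.

*Proof of Theorem 2.* Choose $p$ whose ratio in (2.1) is below $\kappa_*+\varepsilon/4$. Take $K$ from Proposition 3, of size $n$, with $R$ a large constant. Put $\Theta=\|T_{\lambda_1}\|$, and choose unit vectors $a,b\in\mathbb R^n$ with $a^\top T_{\lambda_1}b=\Theta$. Define

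$$c_t=\frac1n+\sum_j\Big(m_j\sum_s(T_{\ell_j})_{ts}^2+\ell_j(T_{\ell_j}b)_t^2\Big).$$

Let $N_t$ be $c_td$ rounded up to a multiple of $B$. Below, $C_p$ may change but does not depend on $R$. We have $\sum_tc_t\le R\int\Phi\,d\nu_p+C_p$.

> **Algorithm 1** (One epoch, with input $w$)
>
> For $t=1,\dots,n$, set $q_t=\sum_{s<t}K_{ts}(y_s+b_sw)$, and let $y_t$ be the average of $XX^\top q_t$ over $N_t$ fresh samples.
>
> Return $w'=\Theta^{-1}\sum_ta_tq_t$.

Each $y_t$ is obtained from $N_t/B$ oracle calls. An epoch is a random linear map of $w$ and stores $O(n)$ vectors.

(i) *One epoch.* The errors $\epsilon_t=y_t-\Sigma q_t$ are martingale differences with conditional covariance

$$\big((q_t^\top\Sigma q_t)\Sigma+\Sigma q_tq_t^\top\Sigma\big)/N_t.\tag{3.10}$$

With $\sigma_t^2=d\,\mathbb E[q_t^\top\Sigma q_t]/N_t$, this gives

$$\mathbb E\|P_j\epsilon_t\|^2\le\ell_j(d_j+1)\sigma_t^2/d,\qquad\mathbb E(\epsilon_t^v)^2\le2\lambda_1\sigma_t^2/d.$$

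If $\Sigma e=\lambda e$, then $q^e=T_\lambda(\langle w,e\rangle b+\epsilon^e)$. Put $\bar\sigma^2=\|w^\perp\|^2+2n\lambda_1\Theta^2(w^v)^2$. If $\sigma_s^2\le\bar\sigma^2$ for all $s<t$, orthogonality of the errors yields

$$c_t\sigma_t^2\le\mathbb E[q_t^\top\Sigma q_t]\le(c_t-1/n+o(1))\bar\sigma^2+\lambda_1\Theta^2(w^v)^2\le c_t\bar\sigma^2.$$

By induction, $\sigma_t^2\le\bar\sigma^2$ for all $t$. Consequently

$$\mathbb E(w')^v=w^v,\qquad\operatorname{Var}((w')^v)\le2\lambda_1\bar\sigma^2/d,\qquad\mathbb E\|(w')^\perp\|^2\le C_p\Theta^{-2}\bar\sigma^2.$$

(ii) *Repeated epochs.* Lemma 2 applies with $h=1$ and

$$\theta=\log(\Theta^2/C_p)\ge R\log|p(\lambda_1)|^2-C_p'.$$

After $\lceil\theta^{-1}\log d\rceil$ epochs from a Gaussian start, the absolute tangent $\tau_0$ of the angle to $v$ is bounded in probability. For large $R$ and then large $d$, these epochs use at most $(\kappa_*+\varepsilon/2)d\log d$ samples.

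(iii) *Refinement.* A fixed fraction of the budget remains. Fix $\rho\in(\ell_1/\lambda_1,1)$. Perform power steps $w\leftarrow\widehat\Sigma_kw$, where $\widehat\Sigma_k$ is the covariance of $M_k=\rho^{-k}d(\log d)^{1/4}$ fresh samples, rounded up to a multiple of $B$. Stop at the last step $k_*$ that the budget allows, so that $M_{k_*}\asymp N$.

We have $\|\widehat\Sigma_k-\Sigma\|\le\delta_k:=C\sqrt{d/M_k}$ except with probability $2e^{-d}$. Since $k_*=O(d)$, this holds for all steps with probability tending to one, and so does $\tau_0\le(\log d)^{1/16}$. By induction, the absolute tangents stay below $(\log d)^{1/16}$ and satisfy

$$\tau_k\le\frac{\ell_1\tau_{k-1}+\delta_k(1+\tau_{k-1})}{\lambda_1-\delta_k(1+\tau_{k-1})}\le\rho\tau_{k-1}+C\delta_k.$$

Summing gives $\tau_{k_*}\le C_\varepsilon(\log d)^{5/16}d/N+C_\varepsilon\sqrt{d/N}$. The second term dominates because $d/N=O(1/\log d)$. $\square$

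*Proof of Theorem 3.* Put $h=B/d$, $z=z_\alpha$, $Q=\sum_j\ell_j(z-\ell_j)^{-1}P_j$ and $V(w)=w^\top Qw$. Then

$$\beta\operatorname{tr}(Q\Sigma)\to2,\qquad Q\Sigma+\Sigma=zQ+\lambda_1vv^\top.$$

For one step $w\mapsto w'$, the covariance formula (3.10) gives

$$\mathbb EV(w')=(1+2\alpha zh)V(w)+2\alpha\lambda_1h(w^v)^2+o(h)\|w\|^2.\tag{3.11}$$

Also, $(w')^v$ has mean $(1+\beta B\lambda_1)w^v$ and variance at most $Ch\|w\|^2/d$. After dividing each step by $1+\beta B\lambda_1$, Lemma 2 applies with any positive rate below $\theta$. This proves (b).

For (a), let $U(w)=V(w)+(w^v)^2\asymp\|w\|^2$. Put $x=w^v/\sqrt{U(w)}$ and $y=U(w')/U(w)-1$. By (3.11),

$$\mathbb Ey\ge2\alpha h\min(z,\lambda_1)-o(h).$$

By (A.1), $\|g_t\|^2$ has $L^4$ norm $O(Bd)\|w\|^2$. Each fixed unit projection of $g_t$ has $L^4$ norm $O(B)\|w\|$. Hence $\|y\|_{L^4}=O(h)$. Since $\|w'\|\ge\|w\|$, the variable $1+y$ is bounded below by a positive constant, so $(1+y)^{-1}\le1-y+Cy^2$.

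The next value of $x$ is

$$x'=\frac{(1+\beta B\lambda_1)x+\iota}{\sqrt{1+y}},\qquad\mathbb E\iota=0,\qquad\|\iota\|_{L^4}=O(\sqrt{h/d}).$$

Expand the square and use $|x|h\sqrt{h/d}\le h^2x^2+h/d$ for the cross term. This gives

$$\mathbb E(x')^2\le(1+\theta h+o(h))x^2+Ch/d.$$

Initially $\mathbb Ex^2=O(1/d)$. After $r$ steps, $\mathbb Ex^2\le d^{c\theta-1+o(1)}$, which proves (a). $\square$

### 3.3 Proof of Theorem 4

(i) *Lower bounds on $\kappa_*$.* Let $p$ be admissible. Put $\mathcal L=\log|p(\lambda_1)|^2$ and $w_j(z)=\Delta_j/(z-\ell_j)$. For $|\omega|=1$ and $\ell$ near $\ell_j$,

$$\sum_{p(z)=\omega}\frac1{z-\ell}=\frac{p'(\ell)}{\omega-p(\ell)},\qquad\prod_{p(z)=\omega}(1-w_j(z))=\frac{p(\lambda_1)-\omega}{p(\ell_j)-\omega}.$$

The first expression averages to zero over $\omega$, and so does its derivative in $\ell$. Applying Jensen's formula to the second, we obtain

$$\int w_j\,d\nu_p=\int w_j^2\,d\nu_p=0,\qquad\int\log|1-w_j|^2\,d\nu_p=\mathcal L.$$

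Let $\psi_j=|1-w_j|^2-1-\log|1-w_j|^2\ge0$. Then

$$\int\Phi\,d\nu_p=\kappa_{\rm pca}\mathcal L+\sum_j\frac{m_j}{\Delta_j^2}\int\psi_j\,d\nu_p.\tag{3.12}$$

Thus $\kappa_*\ge\kappa_{\rm pca}$.

Now let $J\ge2$. We have

$$|1-w_j|^2-1=\frac{\Delta_j(\lambda_1+\ell_j-2\operatorname{Re}z)}{|z-\ell_j|^2}.$$

The numerators for $j=1,2$ cannot both be small. Hence $\psi_1+\psi_2$ is positive everywhere and is at least a constant times $|z|^{-4}$ near infinity.

No nontrivial combination of $w_1,w_2,w_1^2$ is $O(|z|^{-4})$, because such a combination is a nonzero polynomial divided by a cubic. So some real combination $\varphi$ of them matches $2\log(1-w_1)$ to third order at infinity. It follows that

$$\log|1-w_1|^2-\operatorname{Re}\varphi\le C(\psi_1+\psi_2).$$

Indeed, the left side is $O(|z|^{-4})$ near infinity, is $O(|w_j|^2)$ near $\ell_j$ for $j=1,2$, and is negative near $\lambda_1$. Compactness handles the rest of the plane. Integrating gives $\mathcal L\le C\int(\psi_1+\psi_2)\,d\nu_p$, with $C$ independent of $p$. By (3.12), $\kappa_*>\kappa_{\rm pca}$.

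(ii) *A family of upper bounds.* Let $\phi(s)=z+s+e/(s+c)$, with $z,e$ real and $c>0$. Suppose that $\phi(b)=\lambda_1$ for some $b>0$, and that

$$(s+c)(\phi(s)-\ell_j)=s^2+A_js+A_j',\qquad A_j,A_j'>0\quad\text{for all }j.$$

We claim that

$$\kappa_*\le\frac1{4b}\sum_j\frac{m_j}{A_j}\Big(1+\frac{c^2}{A_j'}\Big).\tag{3.13}$$

Let $k_\lambda$ have Laplace transform $1/(\phi-\lambda)$, and let $\mathcal K$ be convolution with $k_0$ on $L^2[0,R]$. Then $T_\lambda(\mathcal K)$ is convolution with $k_\lambda$.

Approximate the kernel of $\mathcal K$ in $L^2$ by step functions on grid squares strictly below the diagonal. These act as strictly lower triangular matrices. Since each $I-\lambda\mathcal K$ is invertible, Proposition 1 passes to the limit and holds for $\mathcal K$.

By Plancherel's theorem,

$$\|T_{\ell_j}(\mathcal K)\|_F^2\le R\int_0^\infty k_{\ell_j}^2=\frac R{2A_j}\Big(1+\frac{c^2}{A_j'}\Big).$$

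The poles of $1/(\phi-\lambda_1)$ are real and include $b$, so $k_{\lambda_1}(t)$ is eventually at least a positive multiple of $e^{bt}$. Testing on the indicators of $[0,1]$ and $[R-1,R]$ shows that $\|T_{\lambda_1}(\mathcal K)\|$ is at least a positive multiple of $e^{bR}$. Letting $R\to\infty$ in Proposition 1 proves (3.13).

(iii) *Part (a).* Take $e=0$, and let $z$ be a minimizer in the definition of $\kappa_{\rm Oja}$. Then $b=\lambda_1-z$, and (3.13) reads $\kappa_*\le\kappa_{\rm Oja}$. If $J=1$, then $\kappa_{\rm Oja}=m_1/\Delta^2=\kappa_{\rm pca}$.

Now vary $e$, and put $a_j=z-\ell_j$. At $e=0$ we have $db/de=-1/(b+c)$. The logarithmic derivative of the right side of (3.13) is therefore

$$\frac1{b(b+c)}-\frac1{S(z)}\sum_j\frac{m_j}{a_j^2(a_j+c)}.$$

If $J\ge2$, some $a_j$ differs from $b$, so this rational function of $c$ is not identically zero. For a suitable $c>0$, a small $e$ of the appropriate sign gives $\kappa_*<\kappa_{\rm Oja}$.

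(iv) *Part (b).* For $\ell_1<z<\lambda_1$ we have $4(\lambda_1-z)(z-\ell_j)\le4\Delta\Delta_j$. At $z=\lambda_1-\Delta/2$, the left side is at least $\Delta\Delta_j$. This proves the bounds on $\kappa_{\rm Oja}$.

Next take $\phi(s)=\lambda_1+(s^2-b^2)/(s+c)$ with $c=2b^2/\Delta$. Then $A_j=\Delta_j$ and $A_j'\ge c\Delta_j/2$, so (3.13) gives

$$\kappa_*\le\frac{\Delta\kappa_{\rm L}}{4b}+\frac{b\kappa_{\rm pca}}\Delta.$$

The minimum over $b>0$ is $\sqrt{\kappa_{\rm pca}\kappa_{\rm L}}$.

(v) *Part (c).* First, $\kappa_{\rm Oja}\ge m_2/(4\Delta\Delta_2)\ge1/(10\Delta)$. For the bound on $\kappa_*$, take $p(z)=2(z-1)(4z-2)^k$. It vanishes at $\ell_1$ and $\ell_2$, and $p(\lambda_1)\ge2$.

We have $|p|<1$ on the discs $|z-1/2|\le1/8$ and $|z-1|\le\Delta/8$. On the circle $|z-1|=1/8$ we have $|p|\ge(3/2)^k/4>1$. By Rouché's theorem, exactly one of the $k+1$ roots of $p=\omega$ lies inside this circle. Hence

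$$\int\Phi\,d\nu_p\le\Delta^2(64\Delta^{-2}+64k)+16(k+1)\le16k+81.$$

Dividing by $\log4$ completes the proof. $\square$

## 4 Summary

For Gaussian data with finitely many eigenvalue levels and batch size $\log d\ll B\ll d$, first-order methods find the principal component at the sharp threshold $\kappa_*d\log d$. The logarithm in the sample requirement is a cost of the oracle. The spectral factor of Li et al. reflects Oja's iteration, and other gradient methods can improve on it by an unbounded factor. We have a closed form for $\kappa_*$ only when $J=1$. Continuous limiting spectra, unknown eigenvalues, and methods that query one batch at several points are left open.

## A Analysis of Oracle Responses

*Proof of Lemma 1.* Put $x_t=g_t/(u_t^\top g_t)^{1/2}$, so that $g_t=(u_t^\top x_t)x_t$. Write $X_{t,i}=\Sigma^{1/2}Z_i$ and $\chi_t^2=\sum_i\langle Z_i,n_t\rangle^2$. Conditioning on these inner products shows that

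$$\Sigma^{-1/2}x_t=\chi_tn_t+(I-n_tn_t^\top)\gamma_t,\qquad g_t=\|\Sigma^{1/2}u_t\|\,\chi_tx_t.\tag{A.1}$$

The component of $\gamma_t$ along $n_t$ is drawn independently. Draw $\chi_t'$ independently too, and set

$$q_t=\chi_t'u_t/\|\Sigma^{1/2}u_t\|,\qquad\xi_t=\Sigma^{-1/2}(x_t-\Sigma q_t).$$

This gives (c).

Let $V_t$ be the span of the vectors $\zeta_s,x_s$ with $s<t$. Choose an $\mathcal F_{t-1}$-measurable unit vector $e_t\perp V_t$ with $u_t\in V_t+\mathbb Re_t$. Define $\zeta_t$ as a standard Gaussian vector in $V_t$, plus $e_t$ times a chi variable with $d-\dim V_t$ degrees of freedom. Both are drawn independently of everything else. Then $q_t\in V_t+\mathbb R\zeta_t$, which gives (a).

For (b), put $a=u_t^\top\Sigma u_t$. By (A.1), the conditional density of $x_t$ is a constant times

$$a^{-(B-1)/2}(u_t^\top x)_+^{B-1}\exp(-x^\top\Sigma^{-1}x/2).$$

Writing $q_t=\rho u_t$, the density of $\rho$ is a constant times $a^{(B-1)/2}\rho^{B-2}\exp(-a\rho^2/2)$. Neither constant depends on $O$, and the powers of $a$ cancel. The conditional law of $\zeta_t$ does not depend on $O$ either. Bayes' formula gives (b).

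For (d) we use the rotation argument familiar from matrix–vector lower bounds (Chewi et al., 2024). By (b), the law of $O$ given $\mathcal F_{t-1}$ is invariant under left multiplication by orthogonal maps that fix $V_t$ pointwise. Condition also on the restriction of $O^\top$ to $V_t$. Then $O^\top e_t$ is uniform on the unit sphere of $(O^\top V_t)^\perp$, so $O^\top\zeta_t\sim N(0,I)$.

For $s<t$, the vectors $O^\top\zeta_s$ and $O^\top\gamma_s$ are determined by this conditioning and the independent components of $\gamma_s$ along $n_s$. Thus $O^\top\zeta_t$ is independent of them. Finally, $\gamma_t$ is independent of $O$, $\zeta_t$ and the past. $\square$

## B A Second-Moment Bound on the Sphere

**Lemma 3.** Let $w$ have density proportional to $\exp(-w^\top Aw/2)$ on a unit sphere. Suppose that $A$ is symmetric and its kernel has dimension at least $k\ge2$. Then $\Omega=\mathbb E[ww^\top]$ commutes with $A$, and

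$$\Omega^{1/2}(kI+A)\Omega^{1/2}\preceq2I.$$

*Proof.* Work in a basis where $A=\operatorname{diag}(a_i)$. By sign symmetry, $\Omega$ is diagonal. Apply the rotation field $w_i\partial_j-w_j\partial_i$ to $w_iw_j\exp(-w^\top Aw/2)$ and integrate over the sphere. This gives

$$\mathbb Ew_i^2+(a_i-a_j)\mathbb E[w_i^2w_j^2]=\mathbb Ew_j^2.$$

Sum over $k$ indices $j$ with $a_j=0$, and let $\rho\le1$ be the sum of the corresponding $w_j^2$. We obtain

$$k\Omega_{ii}+a_i\mathbb E[w_i^2\rho]\le1.$$

If $a_i\le0$, this implies $(k+a_i)\Omega_{ii}\le1$.

If $a_i>0$, it implies $k\Omega_{ii}\le1$. Condition on all coordinates except $w_i$ and two kernel coordinates. A coordinate of a uniform point on a two-dimensional sphere is uniform on an interval. So $w_i$ is conditionally a $N(0,1/a_i)$ variable restricted to a symmetric interval, and $a_i\Omega_{ii}\le1$. Adding the two bounds completes the proof. $\square$

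## C Proofs of Auxiliary Propositions

### C.1 Proof of Proposition 1

Choose real unit vectors $a,b$ with $a^\top T_{\lambda_1}b=\|T_{\lambda_1}\|$. Put

$$M=2\max\big(1,\max_j\|T_{\ell_j}\|^2\big)\le C(1+\mathcal C(K)),\qquad p(z)=a^\top T_zb/M.$$

Then $|p(\ell_j)|\le1/2$. If $p(\lambda_1)\le1$, the claim is immediate. Otherwise $p$ is admissible.

Fix $\ell=\ell_j$ and $|\omega|=1$, and define the rank-one perturbation

$$Z_\omega=T_\ell+\frac{T_\ell ba^\top T_\ell}{M(\omega-p(\ell))}.$$

Since $T_\ell$ is nilpotent, the matrix determinant lemma and (3.1) give

$$\det(I-(z-\ell)Z_\omega)=1-\frac{(z-\ell)a^\top T_zT_\ell b}{M(\omega-p(\ell))}=\frac{\omega-p(z)}{\omega-p(\ell)}.$$

The nonzero eigenvalues of $Z_\omega$ are therefore the numbers $1/(z-\ell)$ with $p(z)=\omega$. By Schur's inequality,

$$\sum_{p(z)=\omega}|z-\ell|^{-2}\le\|Z_\omega\|_F^2.$$

The rank-one term has Frobenius norm at most $1$ and averages to zero over $\omega$. So the average of the right side is at most $\|T_\ell\|_F^2+1$. Summing with the weights $m_j$ and using (2.1), we get

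$$\kappa_*\log\big(\|T_{\lambda_1}\|^2/M^2\big)\le\int\Phi\,d\nu_p\le\mathcal C(K)+\sum_jm_j.$$

Exponentiating proves the proposition. $\square$

### C.2 Proof of Proposition 2

All sums are over $s\le t$. Put $a_s=P(x_s-\lambda_1q_s)/\sqrt{\lambda_1}$, so that $\langle a_s,v\rangle=\xi_s^v$. Given $\Sigma_0$, the vector $v$ is uniform on the unit sphere of the range of $P$. For $w$ on that sphere,

$$\langle a_s,w\rangle^2-\langle b_s,w\rangle^2=(\lambda_1^{-1}-\ell_1^{-1})\langle x_s,w\rangle^2+\Delta\langle q_s,w\rangle^2.$$

By Lemma 1(b), the law $\pi$ of $v$ given $\mathcal G_t$ therefore has the form in Lemma 3, with

$$A=\sum(a_sa_s^\top-b_sb_s^\top),\qquad\operatorname{rank}A\le2r.$$

(i) *Two exponential bounds.* Put $\tau=\Delta/\sqrt{\lambda_1}$, $C_0=\tau^2/2+2\Delta$ and $M_t=\tau\sum q_s^v\xi_s^v$. We claim that

$$\mathbb E\exp(\pm M_t-C_0\mathcal E_t)\le1.\tag{C.1}$$

Consider one round, conditionally on $O$ and the past, and let $c=\Delta\langle n_s,v\rangle^2/\lambda_1\in[0,1]$. By Lemma 1(c), integrating out $\gamma_s$ bounds the factor of this round by

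$$\exp\big(c[\pm\chi'(\chi-\chi')-2\chi'^2]\big).$$

For the minus sign, the bracket is nonpositive. For the plus sign, it is at most $\chi^2/4-2\chi'^2$, whose exponential has mean $2^{B/2}5^{-(B-1)/2}\le1$. Jensen's inequality handles the power $c$. Iterating over the rounds proves (C.1).

(ii) *Proof of (3.5).* Define the $\mathcal G_t$-measurable quadratic form

$$\Psi(w)=\sum\Big(\frac{\ell_1}{2\lambda_1}\langle b_s,w\rangle^2-\frac12\langle a_s,w\rangle^2+2\Delta\langle q_s,w\rangle^2\Big).$$

By (3.9), $\Psi(v)=M_t+C_0\mathcal E_t$. Put $c_0=\ell_1/(4\lambda_1)$. For $0\le y\le c_0D$, the probability measure proportional to $\exp(y\langle h,w\rangle^2-\Psi(w))\,d\pi(w)$ again has the form in Lemma 3, with matrix

$$A_y=-(1-4c_0)\sum b_sb_s^\top+4\Delta\sum Pq_sq_s^\top P-2yPhh^\top P.$$

This matrix has rank at most $2r+1$. On $\mathcal H$, condition (3.4) gives $(D-2r-1)I+A_y\succeq c_0DI$ for large $d$. By Lemma 3, the mean of $\langle h,w\rangle^2$ under each of these measures is at most $2/(c_0D)$.

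That mean is the derivative in $y$ of the logarithm of the normalizing constant. Integrating over $y$ gives, on $\mathcal H$,

$$\int e^{c_0D\langle h,w\rangle^2-\Psi(w)}\,d\pi\le e^2\int e^{-\Psi(w)}\,d\pi.$$

Taking expectations and using both signs in (C.1), we obtain

$$\mathbb E\big[e^{c_0D\langle h,v\rangle^2-\Psi(v)};\mathcal H\big]\le e^2,\qquad\mathbb E\big[e^{\Psi(v)-2C_0\mathcal E_t};\mathcal H\big]\le1.$$

Apply $x\le e^x$ to each and add the results. This gives

$$c_0D\,\mathbb E[\langle h,v\rangle^2;\mathcal H]\le2C_0\mathbb E[\mathcal E_t;\mathcal H]+e^2+1,$$

which is (3.5).

(iii) *Proof of (3.6).* Let $\Omega=\mathbb E[vv^\top\mid\mathcal G_t]$, and let $Y$ have the columns $a_s,P\zeta_s$. Then $\Gamma_t=Y^\top\Omega Y$. On $\mathcal H$, condition (3.4) gives $YY^\top\preceq A+(1+\eta')DI$ on the range of $P$. Lemma 3 with $k=D-2r$ yields

$$\|\Gamma_t\|=\|\Omega^{1/2}YY^\top\Omega^{1/2}\|\le2+(\eta'D+2r)\|\Omega\|.$$

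Now apply (3.5) with $h$ a top eigenvector of $\Omega$. $\square$

### C.3 Proof of Proposition 3

The construction follows the compressed multiplication operators of Sarason (1967), with a lemniscate in place of the circle.

Let $\mathcal R$ be the algebra of real rational functions with no pole in $\{|p|\ge1\}\cup\{\infty\}$. Let $\mathbb H$ be its closure in $L^2(\nu_p)$. This is a real Hilbert space, because $\nu_p$ is invariant under conjugation. Multiplication by $1/p$ is an isometry of $\mathbb H$. Put $\mathbb W=\mathbb H\ominus p^{-1}\mathbb H$ and

$$\mathbb V=\mathbb H\ominus p^{-R}\mathbb H=\bigoplus_{s=0}^{R-1}p^{-s}\mathbb W.$$

The ideal $p^{-R}\mathcal R$ consists of the functions in $\mathcal R$ that vanish to order at least $R\deg p$ at infinity. Hence $\mathbb V$ has finite dimension.

For $f\in\mathcal R$, let $M_f$ be multiplication by $f$ on $\mathbb V$, followed by projection onto $\mathbb V$. Since $p^{-R}\mathbb H$ is invariant under multiplication by $\mathcal R$, the map $f\mapsto M_f$ is an algebra homomorphism that vanishes on $p^{-R}\mathcal R$.

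In particular, $T=M_{1/(z-\ell_1)}$ is nilpotent, so it is strictly lower triangular in some orthonormal basis. Set $K=T(I+\ell_1T)^{-1}$. Then $T_{\ell_1}(K)=T$, and (3.1) gives $T_{\ell_j}(K)=M_{1/(z-\ell_j)}$. Therefore

$$\|T_{\ell_j}\|\le\max_{|p(z)|=1}|z-\ell_j|^{-1}\le C_p.$$

To bound the cost, let $(e_a)$ be an orthonormal basis of $\mathbb W$. The spaces $p^{-s}\mathbb W$, $s\ge0$, are mutually orthogonal. So all nonconstant Fourier coefficients of the function

$$\vartheta\mapsto\sum_{p(z)=e^{i\vartheta}}e_a(z)\overline{e_b(z)}$$

vanish, and the function equals $\delta_{ab}$ almost everywhere. For almost every $\vartheta$, the matrix $(e_a(z))_{z,a}$ thus has orthonormal columns, and its rows have norm at most one. That is, $\sum_a|e_a|^2\le1$ holds $\nu_p$-almost everywhere. Consequently

$$\|M_f\|_F^2\le\sum_{s<R}\sum_a\|fp^{-s}e_a\|^2\le R\int|f|^2\,d\nu_p.$$

This gives the bound on $\mathcal C(K)$.

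It remains to bound $\|T_{\lambda_1}\|$ from below. The domain $\{|p|>1\}\cup\{\infty\}$ is connected. Its Green's function with pole at infinity is $\log|p|/\deg p$, so its harmonic measure at infinity is $\nu_p/\deg p$. Subharmonicity of $|f|^2$ and Harnack's inequality give $|f(\lambda_1)|\le C_p\|f\|$ for $f\in\mathcal R$. Evaluation at $\lambda_1$ therefore extends continuously to $\mathbb H$.

Let $y\in\mathbb V$ be such that $(I-\Delta T)y$ is the projection of the constant function $1$ onto $\mathbb V$. Then, for some $h\in\mathbb H$,

$$\frac{z-\lambda_1}{z-\ell_1}\,y-1=p^{-R}h.$$

Evaluating at $\lambda_1$ and using (3.1), we find

$$|p(\lambda_1)|^R=|h(\lambda_1)|\le C_p\|h\|\le C_p(1+\|y\|)\le C_p(1+\|T_{\lambda_1}\|).$$

For large $R$, this is the last bound of the proposition. $\square$

## D Proof of an Auxiliary Lemma

*Proof of Lemma 2.* We handle the random start as Jain et al. (2016) do. For any initial vector independent of the matrices, put $s_i=\mathbb E(w_i^v)^2$ and $y_i=\mathbb EV(w_i)$. The sequence $s_i$ is nondecreasing because $w_i^v$ is a martingale. The hypotheses give

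$$y_i\le e^{-\theta hi}y_0+Cs_i,\qquad s_i-s_0\le\frac{Ch}d\sum_{k<i}(y_k+s_k)\le\frac{Cy_0}d+\frac{Chi}d\,s_i.$$

Here $hi/d\to0$. For the Gaussian start, $s_0=1$ and $y_0=O(d)$. So $s_i=O(1)$, and $y_i=O(1)$ because $\theta hi\ge\log d$.

For the start $w_0=v$, the same inequalities give $s_i=1+o(1)$. Since $v^\top A_i\cdots A_1v$ has mean one, it converges to one in probability.

Return to the Gaussian start. Given the matrices, $w_i^v$ is a centered Gaussian variable with variance at least $(v^\top A_i\cdots A_1v)^2$. Thus $1/|w_i^v|$ is bounded in probability. So is $\|w_i^\perp\|$, and the lemma follows. $\square$
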